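\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{*}}
\newcommand{\fs}{f_\star}
\newcommand{\xs}{x_\star}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}

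\title{Broximal Subgradient Descent in General Norms:\\
Convergence Requires Euclidean Geometry\\ or Momentum Tending to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when normalized steepest descent with momentum converges on nonsmooth convex functions. In dimension at least three, and for standard diminishing radii, it converges on all convex Lipschitz functions with a nonempty bounded solution set if and only if the norm is Euclidean or the momentum parameter tends to one. In every other case there is a polyhedral function with a sharp minimum on which the objective tends to $+\infty$ from every starting point. The obstruction is not specific to norms. With momentum bounded away from one, a scale-invariant descent direction converges on this class only if it is a fixed linear preconditioner followed by a rescaling. There are two consequences for smooth problems, in every non-Euclidean norm of dimension at least three. No Lyapunov function of the error $x-\xs$ exists, even for quadratics. For $\nu$-H\"older gradients, the best constant radius gives the exponent $\nu$, compared with the Euclidean guarantee $(1+\nu)/2$. The plane is exceptional: every planar norm has a Lyapunov function, and the method with constant momentum converges exactly when the norm is smooth.
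\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\[
\min_{x\in\E}f(x),
\]
where $\E=\R^n$ carries an arbitrary norm $\norm\cdot$ and $f$ is convex but need not be differentiable. The method builds a linear model from a running average of subgradients and minimizes it over a ball around the current point.

\begin{algo}[BroxGD with subgradients and momentum]\label{alg}
Given $x_0\in\E$, radii $r_k>0$ and momentum parameters $\beta_k\in[0,1)$, put $m_{-1}=0$. For $k=0,1,2,\dots$ choose $g_k\in\partial f(x_k)$ and compute
\begin{equation}\label{eq:update}
m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad
x_{k+1}\in\argmin_{u:\ \norm{u-x_k}\le r_k}\ip{m_k}{u-x_k}.
\end{equation}
\end{algo}

For $\beta_k\equiv0$ this is the unconstrained form of the Broximal Gradient Descent analyzed by Richt\'arik and Qian~\cite{rq}. In a Euclidean norm it is then the normalized subgradient method. With momentum, it is Signum~\cite{bernstein} in the $\ell_\infty$ norm and Muon~\cite{jordan}, with exact orthogonalization, in the spectral norm.

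\paragraph{The question}
Richt\'arik and Qian identify two Euclidean properties that can be lost in another norm. First, the distance to a solution can increase. They give examples in $\ell_\infty$ and $\ell_{3/2}$, and note that these leave room for some other Lyapunov function. Second, convergence can fail without smoothness, which they show in $\ell_\infty$. That example relies on a corner of the unit ball, where many subgradients produce the same step. One might therefore expect a smooth and strictly convex norm, or one very close to Euclidean, to behave well. We ask which norms retain each property, and how much momentum the other norms need.

\paragraph{Contributions}
Table~\ref{tab:glance} summarizes the answers. We write $\fs=\min f$ and $\Delta_k=f(x_k)-\fs$, and call a norm Euclidean if it comes from some inner product. Items (i)--(iv) concern $n\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
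\item \emph{A dichotomy for nonsmooth objectives.} Fix a norm and a schedule satisfying Assumption~\ref{as:sched}. Algorithm~\ref{alg} converges on all convex Lipschitz functions with a nonempty bounded solution set if and only if the norm is Euclidean or $\beta_k\to1$ (Theorem~\ref{thm:main}). The approach to one may be arbitrarily slow. In the remaining cases $f(x_k)\to+\infty$ from every starting point, for a maximum of $n+1$ linear functions.
\item \emph{Only linear preconditioners work with bounded momentum.} The same divergence holds for every scale-invariant descent direction that is not a rescaled linear map, under the mild continuity requirement of Assumption~\ref{as:dir}. This includes Top-$k$ sparsification and polynomial approximations of orthogonalization.
\item \emph{No substitute for Fej\'er monotonicity.} A Lyapunov function of $x-\xs$ exists only for Euclidean norms, even if it is tested only on quadratics and infinitesimal steps (Theorem~\ref{thm:lyap}).
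\item \emph{Smooth objectives.} In every non-Euclidean norm, and for every constant radius, the objective can grow linearly on a smooth convex function with a unique minimizer. For $\nu$-H\"older gradients, the best constant radius gives $K^{-\nu}$ up to a logarithm (Section~\ref{sec:smooth}).
\item \emph{The plane.} For $n=2$ a Lyapunov function always exists. With constant momentum, nonsmooth convergence holds exactly for smooth norms (Theorem~\ref{thm:plane}).
\end{enumerate}

\begin{table}[t]
\caption{Results of this paper and the closest earlier results.}\label{tab:glance}
\centering\footnotesize
\begin{tabular}{@{}>{\raggedright}p{.25\textwidth}>{\raggedright}p{.27\textwidth}l>{\raggedright\arraybackslash}p{.29\textwidth}@{}}
\toprule
Setting & Conclusion & Result & Closest earlier result\\
\midrule
any nonlinear direction, $n\ge3$, $\sup\beta_k<1$ & $f(x_k)\to+\infty$ from every $x_0$, for some polyhedral $f$ & Thm.~\ref{thm:div} & nonconvergence for sign and spectral updates \cite{karimireddy,parshakova,lai,rq}\\
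\midrule
any norm, $\beta_k\to1$ & $f(x_k)\to\fs$ & Thm.~\ref{thm:grow} & asymptotic convergence of momentum methods \cite{xiao}\\
\midrule
non-Euclidean norm, $n\ge3$ & no Lyapunov function of $x-\xs$ & Thm.~\ref{thm:lyap} & the distance can increase in two planar examples \cite{rq}\\
\midrule
\quad + H\"older gradient, constant radius & exact exponent $\nu$ & Cor.~\ref{cor:rate} & Euclidean guarantee $(1+\nu)/2$ \cite{grimmer}\\
\midrule
$n=2$, constant $\beta$ & convergence iff the norm is smooth & Thm.~\ref{thm:plane} & failure in $\ell_\infty$ \cite{karimireddy,rq}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work}
Karimireddy et~al.~\cite{karimireddy} show that sign descent can fail on a nonsmooth convex function, and propose error feedback as a remedy. The example in \cite{rq} is a variant of theirs. Parshakova et~al.~\cite{parshakova} and, as reported in \cite{rq}, Lai et~al.~\cite{lai} carry this mechanism over to matrices. These results concern particular geometries. Ours applies to every non-Euclidean one in dimension at least three. It treats momentum by giving the subgradients very different magnitudes. Large gradients were earlier used against exponential averaging, in the online setting, by Reddi et~al.~\cite{reddi}.

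For a norm, our geometric step (Theorem~\ref{thm:rigid}) is a form of the classical characterization of ellipsoids by planar shadow boundaries, associated with Blaschke, Kakutani and Marchaud; see \cite{amir}. We prove it for direction maps that need be neither gradients nor continuous. The use of the fundamental theorem of projective geometry in such characterizations is also classical. Our planar Lyapunov function is the antinorm of Minkowski geometry~\cite{martini}. Ohta and Sturm~\cite{ohta} prove a related rigidity result on contractivity of the heat flow.

The idea that growing momentum helps on nonsmooth problems is not new. Xiao et~al.~\cite{xiao} analyze momentum methods, including sign variants, through differential inclusions~\cite{benaim}. The energy we use is that of Hamiltonian descent and Lion~\cite{maddison,chen}. Theorem~\ref{thm:grow} is the version needed to match our negative result. It covers every norm, allows $\beta_k\to1$ arbitrarily slowly, and does not assume bounded iterates.

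\paragraph{Organization}
Section~\ref{sec:onestep} studies the geometry of a single step and settles the Lyapunov question. Section~\ref{sec:nonsmooth} proves the dichotomy, and Section~\ref{sec:smooth} treats smooth objectives. Section~\ref{sec:plane} treats the plane, and Section~\ref{sec:concl} concludes.

\section{One step: direction maps and their rigidity}\label{sec:onestep}

Let $\ip\cdot\cdot$ and $|\cdot|$ be the standard inner product and norm of $\R^n$, and let $\dnorm\cdot$ be the dual of $\norm\cdot$. Multiplying the norm by a constant only rescales the radii, so we assume $|v|\le\norm v$. Then $\gamma|g|\le\dnorm g\le|g|$ for some $\gamma>0$. The step in \eqref{eq:update} is
\begin{equation}\label{eq:step}
x_{k+1}=x_k-r_kv_k,\qquad v_k\in\Phi(m_k),
\end{equation}
with $\Phi=J$, where
\[
J(g):=\argmax_{\norm v\le1}\ip gv=\partial\dnorm\cdot(g).
\]
We allow more general set-valued maps $\Phi$. Call $g\ne0$ \emph{regular} if the diameter of $\Phi(U)$ tends to zero as the neighborhood $U$ shrinks to $g$. In that case $\Phi(g)$ is a single point, denoted by $\varphi(g)$.

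\begin{assumption}[direction map]\label{as:dir}
Each $\Phi(g)$ is a nonempty subset of $\{v:|v|\le1\}$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item (scale invariance) $\Phi(tg)=\Phi(g)$ for $t>0$.
\item (descent) For some $\gamma>0$, $\ip gv\ge\gamma|g|$ whenever $v\in\Phi(g)$.
\item (generic continuity) The regular points are dense. For $g\ne0$, the set $\Phi(g)$ lies in the convex hull of the limits of $\varphi(g')$ along regular points $g'\to g$.
\end{enumerate}
\end{assumption}

The map $J$ satisfies this assumption. Its regular points are the points of differentiability of the dual norm, and (c) follows from \cite[Corollary~24.5.1, Theorems~25.5 and~25.6]{rock}.

\begin{definition}\label{def}
The map $\Phi$ is \emph{linear} if there is an invertible matrix $A$ such that, for $g\ne0$, every $v\in\Phi(g)$ is a positive multiple of $Ag$. A \emph{trap} for $\Phi$ consists of regular points $b_0,\dots,b_n$ and a unit vector $c$ with
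\begin{equation}\label{eq:trap}
0\in\inter\conv\{b_0,\dots,b_n\},\qquad \ip c{\varphi(b_i)}>0\quad(0\le i\le n).
\end{equation}
\end{definition}

The first condition makes $0$ the unique minimizer of $\max_i\ip{b_i}x$. The second says that a step computed from any of the gradients $b_i$ decreases $\ip cx$. For the sign map on $\R^3$, take
\[
(1,1,1),\qquad(-3,1,1),\qquad(1,-3,1),\qquad(1,1,-3).
\]
These vectors span $\R^3$ and sum to zero, yet each has more positive than negative entries. Every sign step of radius $r$ therefore lowers the sum of the coordinates by at least $r$.

\begin{theorem}[rigidity]\label{thm:rigid}
Let $n\ge3$ and let Assumption~\ref{as:dir} hold. If $\Phi$ has no trap, then $\Phi$ is linear.
\end{theorem}

\begin{proof}
Let $\cR$ be the set of $g$ such that both $g$ and $-g$ are regular. The regular points form a dense $G_\delta$ set. By Baire's theorem, so do $\cR$ and every finite intersection of its translates.

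Put $\psi=\varphi/|\varphi|$ on $\cR$. For $g\ne0$, let $\bar\psi(g)$ be the nonempty set of limits of $\psi(g')$ as $g'\to g$ in $\cR$. Each $v\in\bar\psi(g)$ is a unit vector with $\ip gv\ge\gamma|g|$. For a unit vector $c$ define
\[
O_c:=\Bigl\{h\ne0:\Bigl|\frac h{|h|}-c\Bigr|<\gamma\Bigr\},\qquad
P_c:=\{g\in\cR:\ip c{\psi(g)}>0\},\qquad
\cK_c:=\overline{\conv}\,P_c .
\]
The descent inequality gives
\begin{equation}\label{eq:near}
\ip cv>0\qquad(h\in O_c,\ v\in\bar\psi(h)).
\end{equation}
Thus $\cK_c$ is a closed convex cone containing $O_c$. By regularity and density, $P_c\subseteq\inter\overline{P_c}\subseteq\inter\cK_c$.

We have $\cK_c\ne\E$. Otherwise $0$ would be interior to the convex hull of finitely many points of $P_c$. After a small perturbation within $P_c$, any $n$ of these points would be linearly independent. Carath\'eodory's theorem would then select $n+1$ of them that form a trap.

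\emph{Step 1: positive dependence is preserved.} Let $g_0\ne0$, $v\in\bar\psi(g_0)$ and $g_1,\dots,g_q\in\cR$. We claim that
\begin{equation}\label{eq:dep}
g_0+g_1+\dots+g_q=0\quad\Longrightarrow\quad0\in\conv\{v,\psi(g_1),\dots,\psi(g_q)\}.
\end{equation}
If not, some unit $c$ has a positive product with all the vectors on the right. Then $g_0\in\cK_c$ and $g_1,\dots,g_q\in\inter\cK_c$. Hence $0\in\inter\cK_c$ and $\cK_c=\E$, which is impossible. The case $q=1$ gives $\psi(-g)=-\psi(g)$, and therefore $\cK_{-c}=-\cK_c$.

\emph{Step 2: each $\cK_c$ is a half-space.} Suppose not. Since $\cK_c\ne\E$ and $\cK_c$ has interior points, there are linearly independent $z_1,z_2$ with $\ip{z_i}\cdot\ge0$ on $\cK_c$. The open convex wedge
\[
W:=\{g:\ip{z_1}g>0>\ip{z_2}g\}
\]
misses both $\cK_c$ and $\cK_{-c}$. Hence $\ip c{\psi(g)}=0$ on $W\cap\cR$.

Let $g,g'\in W\cap\cR$ with $g'-g\in O_c$, and let $v\in\bar\psi(g'-g)$. By \eqref{eq:dep}, $0\in\conv\{v,\psi(g),-\psi(g')\}$. Pairing with $c$ and using \eqref{eq:near} shows that the coefficient of $v$ vanishes. Thus $\psi(g)=\psi(g')$.

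Given $\bar g\in W$, choose $g'\in W\cap\cR\cap(\bar g+O_c)$. The preceding argument applies to all $g\in\cR$ near $\bar g$, so $\psi$ is constant there. Since $W$ is connected, $\psi$ equals one vector $p$ on $W\cap\cR$. Consequently $\ip gp\ge\gamma|g|$ on $\overline W$. This is impossible, because $\overline W$ contains the subspace $\{z_1,z_2\}^\perp$, which is nonzero for $n\ge3$.

We can therefore write $\cK_c=\{g:\ip g{T(c)}\ge0\}$ with a unique unit vector $T(c)$. The map $T$ is odd, and $\ip c{T(c)}>0$ because $c\in O_c\subseteq\cK_c$. It is also continuous. Indeed, if $c_j\to c$ and $T(c_j)\to z$, then each $g\in P_c$ eventually belongs to $P_{c_j}$. So $\ip gz\ge0$ on $\cK_c$, and $z=T(c)$.

\emph{Step 3: signs.} For $g\ne0$ and $v\in\bar\psi(g)$,
\begin{equation}\label{eq:sign1}
\ip g{T(c)}>0\quad\Longrightarrow\quad\ip cv>0 .
\end{equation}
Indeed, $g\in\inter\cK_c\subseteq\conv P_c$, so $g=\sum_ig_i$ with $g_i\in P_c$. By \eqref{eq:dep}, $0$ is a convex combination of $v$ and the vectors $-\psi(g_i)$. If $\ip cv\le0$, pairing with $c$ forces the coefficients of all $-\psi(g_i)$ to vanish, which gives $v=0$. This proves \eqref{eq:sign1}. Applying it to $\pm c$ shows that $\ip cv=0$ implies $\ip g{T(c)}=0$.

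\emph{Step 4: $\psi$ has no jumps.} Suppose $v\ne v'$ both belong to $\bar\psi(g)$. They are linearly independent, because both are unit vectors with a positive product with $g$. Since $n\ge3$, there is a unit $c$ orthogonal to both.

For a dense set of $h$ near $g/2$, both $h$ and $g-h$ belong to $\cR\cap O_{g/|g|}$. By \eqref{eq:dep},
\[
0\in\conv\{v,-\psi(h),-\psi(g-h)\}.
\]
The coefficient of $v$ is nonzero, since $\psi(h)$ and $\psi(g-h)$ have positive products with $g$. Thus $v$ lies in their span, and so does $v'$. The two spans therefore coincide, and $\ip c{\psi(h)}=0$. By Step~3, $\ip h{T(c)}=0$ on a dense subset of an open set, a contradiction.

Hence $\psi$ extends continuously to $\E\setminus\{0\}$. If $\ip c{\psi(g)}>0$, continuity gives $g\in\inter\cK_c$. Together with \eqref{eq:sign1} and oddness, this yields
\begin{equation}\label{eq:sign2}
\operatorname{sign}\ip c{\psi(g)}=\operatorname{sign}\ip g{T(c)}\qquad(g\ne0,\ |c|=1).
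\end{equation}

\emph{Step 5: linearity.} On the unit sphere, $\psi$ and $T$ are continuous and send no point to its antipode. They are therefore homotopic to the identity, hence onto. Since $T$ is onto, \eqref{eq:sign2} shows that $\psi$ is injective on the sphere.

Thus $\psi$ induces a bijection of real projective space. By \eqref{eq:sign2}, this bijection and its inverse map hyperplanes onto hyperplanes, and hence lines onto lines. The fundamental theorem of projective geometry states that, in projective dimension at least two, such a bijection is induced by an invertible real matrix $A$ \cite[Chapter~II]{artin}. So $\psi(g)=\pm Ag/|Ag|$. The sign is constant by continuity and can be absorbed into $A$. At every regular point $\varphi/|\varphi|=\psi$, and Assumption~\ref{as:dir}(c) extends the conclusion to all values of $\Phi$.
\end{proof}

\begin{corollary}[how the norm enters]\label{cor:norm}
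The map $J$ is linear if and only if the norm is Euclidean. In particular, every non-Euclidean norm in dimension $n\ge3$ has a trap.
\end{corollary}

\begin{proof}
If $\dnorm g^2=\ip g{Sg}$, then $J(g)=Sg/\dnorm g$. Conversely, let $J$ be linear. Then $J(g)$ is a single point for $g\ne0$, so the dual norm is continuously differentiable there. Euler's identity gives $\nabla\ln\dnorm g=Ag/\ip g{Ag}$. Write $A=S+B$ with $S$ symmetric and $B$ skew. The matrix $S$ is positive definite by the descent property, and
\[
\nabla\Bigl(\ln\dnorm g-\tfrac12\ln\ip g{Sg}\Bigr)=\frac{Bg}{\ip g{Sg}} .
\]
Integrate around the circle $g(t)=e\cos t+e'\sin t$, where $e,e'$ are orthonormal. The result is
\[
0=\ip{Be}{e'}\int_0^{2\pi}\frac{dt}{\ip{g(t)}{Sg(t)}} .
\]
Hence $B=0$, and $\dnorm g^2$ is a constant multiple of $\ip g{Sg}$.
\end{proof}

\paragraph{Directions that do not come from a norm}
Normalized Top-$k$ sparsification with $k<n$ satisfies Assumption~\ref{as:dir}. It is not linear, since its range lies in finitely many proper subspaces.

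A Newton--Schulz scheme applies an odd polynomial to the singular values of a matrix $G/|G|$. If the polynomial is positive on $(0,1]$, this map satisfies Assumption~\ref{as:dir} after multiplication by a constant. If it were linear, every rank-one matrix would be an eigenvector of $A$, so $A$ would be a multiple of the identity. Such a scheme is therefore nonlinear as soon as it changes the ratio of two singular values of some input.

A trap also yields directions whose average points straight away from the solution.

\begin{lemma}[an outward ray]\label{lem:ray}
Suppose $\Phi$ has a trap. Then there are distinct regular points $a_1,\dots,a_q$, with $u_i:=\varphi(a_i)$, and a probability vector $\theta$ with positive rational entries, such that:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item the vector $d:=-\sum_j\theta_ju_j$ satisfies $\ip{a_i}d=1$ for all $i$;
\item if $\theta'$ is a probability vector whose support $I$ is a proper subset of $\{1,\dots,q\}$, then $\max_{i\in I}\ip{a_i}{\sum_j\theta'_ju_j}\ge0$.
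\end{enumerate}
\end{lemma}

\begin{proof}
For a probability vector $\theta$ on $\{0,\dots,n\}$, put $d(\theta)=-\sum_j\theta_j\varphi(b_j)$. By \eqref{eq:trap}, $d(\theta)\ne0$ and $\max_i\ip{b_i}{d(\theta)}>0$. Map $\theta$ to the set of probability vectors supported on $\argmax_i\ip{b_i}{d(\theta)}$. This map has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

Hence there is a nonempty index set $I_0$, with a probability vector $\theta$ on it, such that $\ip{b_i}{d(\theta)}>0$ for all $i\in I_0$. Take a minimal set with this property. The inequalities are strict, so $\theta$ can be made positive and rational on $I_0$. Put $a_i=b_i/\ip{b_i}{d(\theta)}$ and renumber. Then (a) holds by scale invariance, and (b) holds by minimality.
\end{proof}

\paragraph{No substitute for the Euclidean distance}
Call a continuous $V:\E\to\R$ a \emph{Lyapunov function} for the norm if $V(x)>V(0)$ for $x\ne0$ and
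\begin{equation}\label{eq:lyap}
\liminf_{r\downarrow0}\frac{V(x-rv)-V(x)}r\le0\qquad(x\ne0,\ v\in J(Qx))
\end{equation}
for every symmetric positive definite $Q$. Here $x$ stands for the error $x-\xs$ on a quadratic with Hessian $Q$. This is a weak requirement. It asks for no convexity, homogeneity or differentiability of $V$, and for no strict decrease.

\begin{theorem}[Lyapunov functions]\label{thm:lyap}
In dimension $n\ge3$, a norm has a Lyapunov function if and only if it is Euclidean.
\end{theorem}

\begin{proof}
A Euclidean norm is its own Lyapunov function, because $\ip{Qx}x>0$.

For any other norm, use Corollary~\ref{cor:norm} and Lemma~\ref{lem:ray}. The open cone $U=\{x:\ip{a_i}x>0\text{ for all }i\}$ contains $d$. For $x\in U$, the matrix
\[
Q=\frac{a_ia_i^\top}{\ip{a_i}x}+I-\frac{xx^\top}{|x|^2}
\]
is positive definite and satisfies $Qx=a_i$. So \eqref{eq:lyap} holds throughout $U$ with $v=u_i$. A continuous function of one variable whose lower right Dini derivative is everywhere nonpositive is nonincreasing. Thus $V$ does not increase along any segment in $U$ with direction $-u_i$.

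Fix $\varepsilon\in(0,1)$. Starting from $\varepsilon d$, repeat $N$ times the cycle of moves $-(1-\varepsilon)\theta_iu_i/N$, $i=1,\dots,q$. This path ends at $d$, and it stays in $U$ when $N$ is large. Hence $V(d)\le V(\varepsilon d)$. Letting $\varepsilon\downarrow0$ gives $V(d)\le V(0)$, a contradiction.
\end{proof}

\section{Nonsmooth convex objectives}\label{sec:nonsmooth}

From now on, a \emph{run} is any sequence generated by \eqref{eq:step}, with $m_k$ as in \eqref{eq:update}.

\begin{assumption}[objective]\label{as:obj}
The function $f:\E\to\R$ is convex and $G$-Lipschitz with respect to $|\cdot|$. Its set of minimizers is nonempty and bounded.
\end{assumption}

\begin{assumption}[schedule]\label{as:sched}
The sequence $(\beta_k)$ is nondecreasing, and is either identically zero or positive. Moreover $\sum_kr_k=\infty$, and $\lambda_k:=r_k/(1-\beta_k)$ is nonincreasing and tends to zero.
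\end{assumption}

The number $\lambda_k$ measures the distance traveled during the memory of the average. For constant momentum, the assumption asks only for nonincreasing radii that tend to zero and are not summable. It also holds for $r_k=(k+1)^{-a}$ and $1-\beta_k=\frac12(k+1)^{-b}$ with $0\le b<a\le1$. It always implies that $r_k$ is nonincreasing and tends to zero.

Given $\Phi$ and the schedule, we call the method \emph{universally convergent} if $f(x_k)\to\fs$ for every $f$ satisfying Assumption~\ref{as:obj} and every run.

\begin{theorem}[dichotomy]\label{thm:main}
Let $n\ge3$ and fix a schedule satisfying Assumption~\ref{as:sched}.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item Algorithm~\ref{alg} is universally convergent if and only if the norm is Euclidean or $\beta_k\to1$.
\item If $\sup_k\beta_k<1$, a direction map satisfying Assumption~\ref{as:dir} is universally convergent if and only if it is linear.
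\end{enumerate}
In the failing cases there is a maximum $f$ of $n+1$ linear functions, with unique minimizer $0$, such that $f(x_k)\to+\infty$ from every $x_0$ whenever each $g_k$ is the gradient of an active piece.
\end{theorem}

The theorem follows from Theorem~\ref{thm:rigid}, Corollary~\ref{cor:norm} and the three results below. Theorem~\ref{thm:div} gives divergence, Theorem~\ref{thm:lin} treats linear maps, and Theorem~\ref{thm:grow} treats $\beta_k\to1$. We use the notation
\begin{equation}\label{eq:weights}
m_k=\sum_{j\le k}w_{k,j}g_j,\qquad
w_{k,j}:=(1-\beta_j)\prod_{j<l\le k}\beta_l,\qquad
\bar w_k:=\sum_{j\le k}w_{k,j}=1-\prod_{l\le k}\beta_l .
\end{equation}

\subsection{Bounded momentum does not escape a trap}

Momentum mixes the vectors of a trap, and a mixture can give a good direction. We prevent this by assigning very different lengths to those vectors. A long gradient then dominates the average for many steps, and becomes comparable to a shorter one only near the end of that period.

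\begin{theorem}[divergence]\label{thm:div}
Let $\Phi$ satisfy Assumption~\ref{as:dir} and have a trap, and let $0<\beta_-\le\beta_+<1$. There are vectors $a_0,\dots,a_n$, a unit vector $c$ and constants $\kappa,\delta,N>0$ such that
\[
f(x):=\max_i\ip{a_i}x\ge\kappa|x|\qquad(x\in\E)
\]
and the following holds. Suppose that $g_k\in\{a_0,\dots,a_n\}$ and $\beta_k\in[\beta_-,\beta_+]$ for all $k$, and that
\begin{equation}\label{eq:radii}
r_k\le2r_j\qquad(j\le k\le j+N).
\end{equation}
Then, with $\Sigma_K:=\sum_{k<K}r_k$, for every $x_0$ and every $K$,
\begin{equation}\label{eq:drift}
\ip c{x_K}\le\ip c{x_0}-\delta\Sigma_K,\qquad
f(x_K)\ge\kappa\bigl(\delta\Sigma_K-\ip c{x_0}\bigr).
\end{equation}
For $\beta_k\equiv0$, \eqref{eq:drift} holds without condition \eqref{eq:radii}.
\end{theorem}

Condition \eqref{eq:radii} holds for all nonincreasing radii. Subject to the stated restrictions, the radii and the momentum parameters may depend on $f$ in any way.

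\begin{proof}
Normalize the trap so that $|b_i|=1$. By regularity, there are $\delta\in(0,\frac12]$ and $\eta\in(0,1)$ such that
\begin{equation}\label{eq:robust}
\ip cv\ge2\delta\qquad\text{whenever }v\in\Phi(g)\text{ and }|g-b_i|\le\eta\text{ for some }i .
\end{equation}

\emph{Step 1: the lengths.} Put
\[
\sigma_-:=\ln\frac1{\beta_+},\qquad\sigma_+:=\ln\frac1{\beta_-},\qquad s:=\ln\frac n{\eta(1-\beta_+)} .
\]
Set $N_0=0$ and, for $i=1,\dots,n$,
\[
B_i:=1+\frac{N_{i-1}+2s}{\sigma_-},\qquad
A_i:=\Bigl\lceil\frac{4nB_i}\delta\Bigr\rceil,\qquad
N_i:=N_{i-1}+s+\sigma_+A_i .
\]
Let $a_i=e^{N_i}b_i$ and $N=(N_n+s)/\sigma_-$. The origin is still interior to the convex hull of the $a_i$, which gives $\kappa$. If $\beta_k\equiv0$, then \eqref{eq:drift} follows at once from \eqref{eq:robust}. From now on let $\beta_k\in[\beta_-,\beta_+]$.

\emph{Step 2: pure and mixed times.} Put $\tau_k=\sum_{l\le k}\ln(1/\beta_l)$. Its increments lie in $[\sigma_-,\sigma_+]$. Let $\ell_i(k)$ be the last time $j\le k$ with $g_j=a_i$, and define
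\[
h_i(k):=N_i-(\tau_k-\tau_{\ell_i(k)}),
\]
with $h_i(k)=-\infty$ if there is no such time. By \eqref{eq:weights}, $m_k=\sum_i\mu_i(k)b_i$, where
\[
\mu_i(k)=e^{h_i(k)}\sum_{j\le\ell_i(k),\ g_j=a_i}w_{\ell_i(k),j}.
\]
The last sum is at most $1$ and contains the term $1-\beta_{\ell_i(k)}$. Therefore
\begin{equation}\label{eq:coeff}
(1-\beta_+)e^{h_i(k)}\le\mu_i(k)\le e^{h_i(k)} .
\end{equation}
Call $k$ \emph{pure} if one value $h_i(k)$ exceeds all the others by at least $s$, and \emph{mixed} otherwise. At a pure time,
\[
\Bigl|\frac{m_k}{\mu_i(k)}-b_i\Bigr|\overset{\eqref{eq:coeff}}\le\frac{ne^{-s}}{1-\beta_+}=\eta,
\]
so $\ip c{v_k}\ge2\delta$ by \eqref{eq:robust}.

\emph{Step 3: mixed times carry little weight.} The largest $h_i(k)$ is nonnegative, as the index of $g_k$ shows. At a mixed time, the two largest values differ by less than $s$. Let their indices be $i>i'$. Then
\[
-s<h_i(k)<h_{i'}(k)+s\le N_{i-1}+s,
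\]
and consequently
\begin{equation}\label{eq:age}
\sigma_+A_i=N_i-N_{i-1}-s<\tau_k-\tau_{\ell_i(k)}<N_i+s .
\end{equation}
Fix $i\ge1$ and group the times $k<K$ by the value $\ell=\ell_i(k)$. Each group is an interval of integers starting at $\ell$. At most $B_i$ of its times satisfy \eqref{eq:age}, and each such time has $A_i<k-\ell\le N$. For these times,
\[
r_k\overset{\eqref{eq:radii}}\le\frac2{A_i}\sum_{j=\ell}^{\ell+A_i-1}r_j ,
\]
and the indices on the right belong to the same group. Summing over the groups and over $i$, the total radius of the mixed times is at most
\[
\sum_{i=1}^n\frac{2B_i}{A_i}\,\Sigma_K\le\frac\delta2\Sigma_K .
\]

\emph{Step 4: the drift.} At mixed times we use $\ip c{v_k}\ge-1$. Hence
\[
\ip c{x_0-x_K}=\sum_{k<K}r_k\ip c{v_k}\ge2\delta\Sigma_K-(1+2\delta)\frac\delta2\Sigma_K\ge\delta\Sigma_K .
\]
The second inequality in \eqref{eq:drift} follows from $f(x)\ge\kappa|x|\ge-\kappa\ip cx$.
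\end{proof}

\begin{remark}[the subgradient selection]
Fix the schedule and a single-valued selection of $\Phi$. While all subgradients belong to $\{a_0,\dots,a_n\}$, the displacement $x_k-x_0$ lies in a finite set that does not depend on $x_0$. The kinks of $f$ lie in finitely many hyperplanes. Hence, for almost every $x_0$, no iterate meets a kink, and \eqref{eq:drift} holds for every subgradient selection. This is the countability argument used in \cite{rq}.
\end{remark}

\begin{remark}[Nesterov momentum and weight decay]
Suppose $\Phi$ is applied to $tm_k+(1-t)g_k$ with a fixed $t\in(0,1]$. Then \eqref{eq:coeff} holds with an extra factor $t$ on the left, and the proof applies with $s$ increased by $\ln(1/t)$.

Next suppose $x_{k+1}=(1-\omega r_k)x_k-r_kv_k$, with nonincreasing radii and $0<\omega r_0\le1-2^{-1/N}$. Put $\pi_k=\prod_{j<k}(1-\omega r_j)$. The sequence $x_k/\pi_k$ follows \eqref{eq:step} with radii $r_k/\pi_{k+1}$, which satisfy \eqref{eq:radii}. Thus
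\[
\ip c{x_K}\le\pi_K\ip c{x_0}-\frac\delta\omega(1-\pi_K).
\]
If $\sum_kr_k=\infty$, the iterates eventually stay away from the minimizer, although weight decay pulls exactly toward it.
\end{remark}

\subsection{Linear directions converge}

In the next two subsections we normalize $\fs=0=f(0)$. As usual, $\partial_ef(x)$ is the set of $g$ such that $f(z)\ge f(x)+\ip g{z-x}-e$ for all $z$.

\begin{lemma}[the momentum is almost a subgradient]\label{lem:mom}
Let Assumptions~\ref{as:dir}, \ref{as:obj} and~\ref{as:sched} hold. Along every run:
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item $\bar w_k\to1$, and $m_k/\bar w_k\in\partial_{e_k}f(x_k)$ with $e_k\to0$;
\item for each $\varepsilon>0$ there is $\sigma>0$ such that $f(x)\ge\sigma|x|$ whenever $f(x)\ge\varepsilon$, and $|m_k|\ge\sigma/2$ for all large $k$ with $f(x_k)\ge\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
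Since $\sum_k(1-\beta_k)\ge\sum_kr_k/\lambda_0=\infty$, we have $\bar w_k\to1$, and $w_{k,l}\to0$ for each fixed $l$. Each $g_j$ belongs to $\partial_ef(x_k)$ with $e=2G|x_k-x_j|$. Part (a) follows by averaging, because
\[
\sum_{j\le k}w_{k,j}|x_k-x_j|\le\sum_{l<k}r_l\sum_{j\le l}w_{k,j}\le\sum_{l<k}r_l\prod_{l<i\le k}\beta_i=\sum_{l<k}w_{k,l}\lambda_l\longrightarrow0 .
\]
For (b), the set $\{f\le\varepsilon\}$ lies in a ball of some radius $R$ around $0$ \cite[Corollary~8.7.1]{rock}. If $f(x)\ge\varepsilon$, convexity puts $\varepsilon x/f(x)$ in this set, so $\sigma=\varepsilon/R$ works. Finally, (a) with $z=0$ gives $|m_k|\,|x_k|\ge\bar w_k(f(x_k)-e_k)$.
\end{proof}

We use two standard facts about Lipschitz curves.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em]
\item Let $F$ be convex, and let $y$ and $F\circ y$ be differentiable at $t$. Then $(F\circ y)'(t)=\ip g{\dot y(t)}$ for \emph{every} $g\in\partial F(y(t))$. Indeed, $F(y(s))-\ip g{y(s)}$ is minimal at $s=t$.
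\item Let $y_j\to y$ uniformly, with a common Lipschitz constant. Let $Z$ be a closed convex set containing all limit points of $\dot y_j(s)$ as $j\to\infty$ and $s\to t$. Then $\dot y(t)\in Z$ if it exists. Indeed, the difference quotients of $y_j$ are averages of $\dot y_j$.
\end{enumerate}

\begin{theorem}[convergence]\label{thm:lin}
Let Assumptions~\ref{as:dir} and~\ref{as:sched} hold. Suppose that $\Phi$ has a closed graph over $\E\setminus\{0\}$ and that, for every compact convex set $Q$ with $0\notin Q$,
\begin{equation}\label{eq:P}
\max_{g\in Q}\ip gu>0\qquad(u\in\conv\Phi(Q)).
\end{equation}
Then the method is universally convergent. In particular, every linear $\Phi$ is universally convergent.
\end{theorem}

\begin{proof}
Suppose $\limsup_kf(x_k)>2\varepsilon>0$. Interpolate the iterates linearly, giving step $k$ the duration $r_k$. Choose $k_j\to\infty$ as follows. If the upper limit is finite, let $f(x_{k_j})$ tend to it. If it is infinite, let $k_j$ be times at which $f(x_k)$ reaches a new maximum.

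Let $y_j(t)$, $t\in[-\varepsilon/G,0]$, be the part of the interpolated path that ends at $x_{k_j}$, translated so that $y_j(0)=0$. Put $f_j(z)=f(x_{k_j}+z)-f(x_{k_j})$. By the Arzel\`a--Ascoli theorem, along a subsequence $y_j\to y$ uniformly and $f_j\to F$ locally uniformly, with $F$ convex. The choice of $k_j$ gives
\begin{equation}\label{eq:record}
F(y(t))\le F(y(0))\qquad(-\varepsilon/G\le t\le0).
\end{equation}
For large $j$ we have $f\ge\varepsilon$ on these parts of the path. By Lemma~\ref{lem:mom}(b) and convexity, moving from such a point toward the origin by the distance $\varepsilon/G$ lowers $f$ by at least $\sigma\varepsilon/G$. Hence $y(t)$ does not minimize $F$, and $Q_t:=\partial F(y(t))$ does not contain $0$.

By Lemma~\ref{lem:mom}(a), all limit points of the momenta used at times tending to $t$ belong to $Q_t$. So (F2) gives $-\dot y(t)\in\conv\Phi(Q_t)$ almost everywhere. By (F1) and \eqref{eq:P}, $(F\circ y)'<0$ almost everywhere. This contradicts \eqref{eq:record}.

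If $\Phi$ is linear, replace its graph by its closure, which is again linear. Every $u\in\conv\Phi(Q)$ is then a positive multiple of $Ag$ for some $g\in Q$. Since $\ip g{Ag}>0$, condition \eqref{eq:P} holds.
\end{proof}

\subsection{Momentum tending to one restores convergence in every norm}

When $\beta_k\to1$, the momentum varies continuously on the time scale of its memory. On that scale we can use the fact that $J$ is a subdifferential.

\begin{theorem}[growing momentum]\label{thm:grow}
Let Assumption~\ref{as:sched} hold with $\beta_k\to1$. Then Algorithm~\ref{alg} is universally convergent in every norm and every dimension.
\end{theorem}

\begin{proof}
Put $\alpha_k=1-\beta_k$ and $k_0=0$. Let $k_{j+1}$ be the first index such that
\[
T_j:=\sum_{k_j\le k<k_{j+1}}\alpha_k\ge1 .
\]
Then $T_j\le2$ and $T_j\to1$. Define
\[
\Lambda_j:=\lambda_{k_j},\qquad E_j:=f(x_{k_j})+\Lambda_j\dnorm{m_{k_j-1}} .
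\]
The radii of block $j$ sum to at most $2\Lambda_j$. Therefore $\sum_j\Lambda_j=\infty$. Since $\dnorm{m_k}\le G$, we also have
\begin{equation}\label{eq:crude}
E_{j+1}-E_j\le3G\Lambda_j .
\end{equation}
Fix $\varepsilon>0$. By Lemma~\ref{lem:mom}(b), there is $\rho>0$ such that $\dnorm{m_k}\ge\rho$ throughout every sufficiently late block with $f(x_{k_j})\ge2\varepsilon$.

\emph{Step 1: decrease over one block.} We claim that, for some $\eta>0$ and all large $j$,
\begin{equation}\label{eq:block}
f(x_{k_j})\ge2\varepsilon\ \text{ and }\ \Lambda_{j+1}\ge(1-\eta)\Lambda_j
\quad\Longrightarrow\quad E_{j+1}-E_j\le-\frac\rho2\Lambda_j .
\end{equation}
Otherwise the conclusion fails along a subsequence of blocks with $f(x_{k_j})\ge2\varepsilon$ and $\Lambda_{j+1}/\Lambda_j\to1$. On such a block put $t_k=\sum_{k_j\le l<k}\alpha_l$ and
\[
y_j(t_k):=\frac{x_k-x_{k_j}}{\Lambda_j},\qquad
p_j(t_k):=m_{k-1},\qquad
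f_j(z):=\frac{f(x_{k_j}+\Lambda_jz)-f(x_{k_j})}{\Lambda_j}.
\]
Interpolate $y_j$ and $p_j$ linearly. On $(t_k,t_{k+1})$,
\[
\dot y_j=-\frac{\lambda_k}{\Lambda_j}v_k,\qquad\dot p_j=g_k-m_{k-1},
\]
where $v_k\in J(p_j(t_{k+1}))$ and $g_k\in\partial f_j(y_j(t_k))$. The functions $f_j$ are convex and $G$-Lipschitz. The mesh tends to zero because $\alpha_k\to0$, and $\lambda_k/\Lambda_j\to1$ uniformly on the blocks.

Pass to limits $y,p,F$ along a further subsequence. The sets $J(p)$ and $\partial F(y)$ are closed and convex, so (F2) gives
\[
-\dot y\in J(p)=\partial\dnorm\cdot(p),\qquad\dot p+p\in\partial F(y)
\]
almost everywhere on $[0,1]$. Apply (F1) with these two subgradients:
\[
\frac d{dt}\bigl(F(y)+\dnorm p\bigr)=\ip{\dot p+p}{\dot y}-\ip{\dot p}{\dot y}=\ip p{\dot y}=-\dnorm p\le-\rho .
\]
The increment of $F(y)+\dnorm p$ over $[0,1]$ is the limit of $(E_{j+1}-E_j)/\Lambda_j$. This limit is thus at most $-\rho$, a contradiction.

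\emph{Step 2: summation.} Put $\tilde E_j=E_j+(3G+\rho)\Lambda_j/\eta$. For large $j$ with $f(x_{k_j})\ge2\varepsilon$,
\[
\tilde E_{j+1}\le\tilde E_j-\frac\rho2\Lambda_j .
\]
This follows from \eqref{eq:block} if $\Lambda_{j+1}\ge(1-\eta)\Lambda_j$, and from \eqref{eq:crude} otherwise. Since $\tilde E_j\ge0$ and $\sum_j\Lambda_j=\infty$, we have $f(x_{k_j})<2\varepsilon$ infinitely often. For those $j$, \eqref{eq:crude} gives $\tilde E_{j+1}\le2\varepsilon+O(\Lambda_j)$, and at all other large $j$ the energy decreases. Hence $\limsup_j\tilde E_j\le2\varepsilon$.

The objective varies by at most $2G\Lambda_j$ within block $j$. So $\limsup_kf(x_k)\le2\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Smooth convex objectives}\label{sec:smooth}

We return to the setting of \cite{rq}, with a differentiable objective and no momentum. Fix $\nu\in(0,1]$ and $H,D>0$. Let $\mathcal F(\nu,H,D)$ consist of the pairs $(f,x_0)$ such that $f$ is convex, has a minimizer, and satisfies
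\[
\dnorm{\nabla f(x)-\nabla f(y)}\le H\norm{x-y}^\nu\qquad(x,y\in\E),
\]
and every $x$ with $f(x)\le f(x_0)$ is within distance $D$ of the solution set.

For $\nu=1$, the constant-radius analysis of \cite{rq} has an error term of order $HrD$. In a Euclidean norm, the best iterate eventually reaches a gap of order $Hr^2$. The next theorem shows that the order $HrD$ cannot be improved in any other norm when $n\ge3$.

\begin{theorem}[divergence with a constant radius]\label{thm:smooth}
For every non-Euclidean norm in dimension $n\ge3$ there is $c_0>0$ with the following property. Whenever $0<r\le c_0D$, there is $(f,x_0)\in\mathcal F(\nu,H,D)$, where $f$ has a unique minimizer, on which BroxGD with $r_k\equiv r$ and $\beta_k\equiv0$ satisfies
\begin{equation}\label{eq:smooth}
\Delta_k\ge c_0Hr^\nu(D+kr)\qquad(k\ge0).
\end{equation}
\end{theorem}

The proof finds an orbit of a polyhedral function that stays a fixed distance from all kinks. Smoothing then leaves this orbit unchanged.

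\begin{proof}
Take $a_i,u_i,\theta,d$ from Lemma~\ref{lem:ray}, and define the $q\times q$ matrix $M_{ij}=\ip{a_i}{u_j}+1$. The lemma gives $M\theta=0$ and
\begin{equation}\label{eq:M}
\max_{i\in I}(M\theta')_i\ge1
\end{equation}
for every probability vector $\theta'$ with proper support $I$.

\emph{Step 1: a lattice.} Suppose $Mz\le0$ componentwise. For a suitable real $s$, the vector $z+s\theta$ is nonnegative and has a zero entry. By \eqref{eq:M} it must vanish. Thus $\ker M=\R\theta$, and every nonzero vector in the range of $M$ has a positive entry, hence also a negative entry. Since $\theta$ is rational, the group $M\mathbb Z^q$ has rank $q-1$. It spans the $(q-1)$-dimensional range of $M$, so it is discrete.

Choose $\bar x_0$ outside a countable union of hyperplanes, so that every vector in $y_0+M\mathbb Z^q$ has distinct entries, where $y_0=(\ip{a_i}{\bar x_0})_i$. Define
\[
i_k=\argmax_i\ip{a_i}{\bar x_k},\qquad
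\bar x_{k+1}=\bar x_k-u_{i_k},\qquad
y_k=\bigl(\ip{a_i}{\bar x_k}-k\bigr)_i .
\]
Then $y_{k+1}=y_k-Me_{i_k}$, where $e_i$ is the $i$th coordinate vector. In particular $y_k\in y_0+M\mathbb Z^q$.

\emph{Step 2: the sequence $(y_k)$ is bounded.} Write $\phi(y)=\max_iy_i$. By Step~1, $\phi$ is bounded below by a positive multiple of $|\cdot|$ on the range of $M$. It therefore suffices to bound $\phi(y_k)$ from above.

Suppose instead that $\phi(y_k)$ reaches new maxima $R_j\to\infty$ at times $k_j$. Put $B=\max_{i,l}|M_{il}|$, and note that $k_j\ge(R_j-\phi(y_0))/B$. Interpolate $y_k$ linearly in $k$, and consider the curves
\[
t\mapsto y_{k_j+R_jt}/R_j,\qquad -\frac1{2B}\le t\le0 .
\]
A subsequence converges to a Lipschitz curve $Y$ in the range of $M$, with
\[
\tfrac12\le\phi(Y(t))\le1=\phi(Y(0)).
\]
Since $Y(t)$ has a negative entry, its maximal entries form a proper subset of the indices. By (F2), for almost every $t$ we have $\dot Y(t)=-M\theta'$, where $\theta'$ is a probability vector supported on that subset. By (F1) and \eqref{eq:M}, $(\phi\circ Y)'\le-1$ almost everywhere. This contradicts the last display.

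Being bounded and contained in a translate of a discrete group, $(y_k)$ takes finitely many values. Its largest entry therefore exceeds the others by a fixed positive margin.

\emph{Step 3: smoothing.} Put
\[
P(x):=\max\Bigl\{\ip{a_1}x,\dots,\ip{a_q}x,\tfrac12|x|\Bigr\},\qquad z_k:=\bar x_k+sd .
\]
For $s\ge0$ we have $\ip{a_i}{z_k}=(y_k)_i+k+s$ and $|z_k|\le|\bar x_0|+k+s$. Thus, for some $s_0$ and all $s\ge s_0$, the piece $i_k$ exceeds all the other pieces of $P$ at $z_k$ by a margin independent of $k$ and $s$.

Let $F(x)=\min_z\{P(z)+|x-z|^2/(2\xi)\}$ be the Moreau envelope. If $\xi>0$ is small, the piece $i_k$ is still the only active one at $z_k-\xi a_{i_k}$. Hence
\[
\nabla F(z_k)=a_{i_k},\qquad F(z_k)=\ip{a_{i_k}}{z_k}-\frac\xi2|a_{i_k}|^2 .
\]
So $(z_k)$ is the unique run on $F$ from $z_0$ with radius $1$. After enlarging $s_0\ge1$,
\[
\tfrac12(k+s)\le F(z_k)\le2(k+s).
\]
The function $F$ is convex, with unique minimizer $0$ and $F(0)=0$. Its gradient is bounded and Lipschitz, hence $\nu$-H\"older with a constant $H_0$ independent of $\nu$. Since $F(x)\ge|x|/2-\xi/8$, the set $\{F\le F(z_0)\}$ lies in $\{x:\norm x\le C_1s\}$ for a constant $C_1$.

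\emph{Step 4: scaling.} Take $s=D/(C_1r)$, which is at least $s_0$ if $c_0$ is small. Put
\[
f(x)=\frac H{H_0}r^{1+\nu}F(x/r),\qquad x_0=rz_0 .
\]
Then $(f,x_0)\in\mathcal F(\nu,H,D)$ and $x_k=rz_k$. Moreover $\Delta_k\ge\frac H{2H_0}r^\nu(kr+D/C_1)$, which gives \eqref{eq:smooth} for small $c_0$.
\end{proof}

Define the best guarantee that a constant radius can offer in $K$ steps by
\[
\mathcal E_K:=\inf_{r>0}\ \sup\ \min_{k\le K}\Delta_k ,
\]
where the supremum is over $\mathcal F(\nu,H,D)$ and over all runs with $r_k\equiv r$ and $\beta_k\equiv0$. In a Euclidean norm, the classical analysis of the normalized method gives $\mathcal E_K=O(HD^{1+\nu}K^{-(1+\nu)/2})$ \cite{grimmer}.

\begin{corollary}[the exact exponent]\label{cor:rate}
For every non-Euclidean norm in dimension $n\ge3$ there is $c_1>0$ such that, for $K\ge2$,
\[
c_1HD^{1+\nu}K^{-\nu}\ \le\ \mathcal E_K\ \le\ 4HD^{1+\nu}\Bigl(\frac{\ln K}K\Bigr)^\nu .
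\]
\end{corollary}

\begin{proof}
\emph{Lower bound.} For $D/(2K)\le r\le c_0D$, use \eqref{eq:smooth}. For the other radii, take $f(x)=\frac H4|\ip gx|^{1+\nu}$ with $\dnorm g=1$, and put $t_k=\ip g{x_k}$. The distance from $x_k$ to the solution set is $|t_k|$, and $t_{k+1}=t_k-r\operatorname{sign}t_k$ when $t_k\ne0$. If $r<D/(2K)$, start at $t_0=D$. Then $t_k\ge D/2$ for $k\le K$. If $r>c_0D$, start at $t_0=\min\{r/2,D\}$. Then $t_k$ alternates between $t_0$ and $t_0-r$, so $|t_k|\ge t_0$. In both cases the gap is at least a constant times $HD^{1+\nu}$.

\emph{Upper bound.} We adapt the recurrence of \cite{rq}. In the initial level set, $\dnorm{\nabla f(x_k)}\ge\Delta_k/D$, so
\[
\Delta_{k+1}\le\Bigl(1-\frac rD\Bigr)\Delta_k+Hr^{1+\nu}.
\]
As long as $\Delta_k>2HDr^\nu$, this gives $\Delta_{k+1}\le(1-r/(2D))\Delta_k$, and the iterates remain in the level set. Take $r=2D(\ln K)/K$. Then either some $\Delta_k$ with $k<K$ is at most $2HDr^\nu$, or $\Delta_K\le\Delta_0/K\le HD^{1+\nu}/K$. Both quantities are at most the stated bound.
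\end{proof}

For $\nu<1$ the exponent is therefore discontinuous in the norm. On $\R^3$ it is at least $(1+\nu)/2$ for $\ell_2$, and it equals $\nu$ for every $\ell_p$ with $p\ne2$.

\section{How the dimension enters}\label{sec:plane}

The restriction $n\ge3$ in Theorems~\ref{thm:lyap} and~\ref{thm:main} is necessary. Recall that a norm is \emph{smooth} if its unit ball has a unique supporting line at every boundary point. Let $R$ denote the counterclockwise rotation of $\R^2$ by a right angle, so that $\ip{Ra}b=\det(a,b)$.

\begin{theorem}[the plane]\label{thm:plane}
Let $n=2$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item For every norm, the antinorm $V(x)=\dnorm{Rx}$ is a Lyapunov function.
\item Let Assumption~\ref{as:sched} hold with constant $\beta_k\equiv\beta$. Then Algorithm~\ref{alg} is universally convergent if and only if the norm is smooth.
\end{enumerate}
\end{theorem}

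\begin{proof}
\emph{(a)} Let $\ip gx>0$, $v\in J(g)$ and $v'\in J(Rx)$. The product rule for determinants gives
\[
\det(g,Rx)\det(v,v')=\dnorm g\dnorm{Rx}-\ip g{v'}\ip{Rx}v\ge0 .
\]
Since $\det(g,Rx)=\ip gx>0$, we obtain $\ip{Rv}{v'}\ge0$. The directional derivative of $V$ at $x$ along $-v$ is the maximum of $-\ip{Rv}{v'}$ over $v'\in J(Rx)$. It is therefore nonpositive.

\emph{(b), smooth norms.} Let $Q$ be compact and convex with $0\notin Q$. The map $J$ is upper semicontinuous with compact convex values, so $J(Q)$ is a compact connected subset of the unit sphere of the norm. It contains no antipodal pair. Indeed, if $v\in J(g)$ and $-v\in J(g')$ with $g,g'\in Q$, smoothness makes $g'$ a negative multiple of $g$, and then $0\in Q$.

Hence $J(Q)$ is an arc subtending an angle less than $\pi$. Every $u\in\conv J(Q)$ is thus a positive multiple of some $v\in J(g)$ with $g\in Q$. This proves \eqref{eq:P}, and Theorem~\ref{thm:lin} applies.

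\emph{(b), nonsmooth norms.} We use the alternation mechanism of \cite{karimireddy,parshakova}. Let $v$ be a corner of the unit ball. Choose $a$ in the interior of the normal cone at $v$, with $\ip av=1$. Then $J(g)=\{v\}$ for all $g$ near $a$. Choose $b\ne0$ with $\ip bv=0$, and put
\[
f(x)=|\ip ax|+\varepsilon|\ip bx|,\qquad t_k=\sum_{j\ge k}(-1)^jr_j .
\]
The radii decrease to zero, so the series converges and $(-1)^kt_k\ge0$. Define $x_k$ by $\ip a{x_k}=t_k$ and $\ip b{x_k}=1$. Then $x_{k+1}=x_k-r_k(-1)^kv$, and $g_k=(-1)^ka+\varepsilon b$ belongs to $\partial f(x_k)$. The corresponding momentum is
\[
m_k=(-1)^kp_ka+\varepsilon\bar w_kb,\qquad
p_k=(1-\beta)\sum_{i\le k}(-\beta)^i\ge(1-\beta)^2 .
\]
For small $\varepsilon>0$ we have $J(m_k)=\{(-1)^kv\}$ for all $k$. So $(x_k)$ is a run, and $f(x_k)\ge\varepsilon>0=\fs$.
\end{proof}

Both examples of increasing distance in \cite{rq} are planar, so they do have Lyapunov functions. Part (a) gives the $\ell_1$ norm for their $\ell_\infty$ example and the $\ell_3$ norm for their $\ell_{3/2}$ example. By Theorem~\ref{thm:lyap}, no such function exists once a third coordinate is added.

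\section{Conclusions}\label{sec:concl}

In dimension at least three, nonsmooth convergence with bounded momentum characterizes Euclidean norms, and so does the existence of a Lyapunov function of the error. Rounding the unit ball or approximating the oracle by a polynomial does not remove the obstruction unless the direction map becomes linear. Letting the momentum tend to one removes it in every norm.

These are worst-case statements, and the function in Theorem~\ref{thm:div} can be very badly conditioned. Three questions remain open. Theorem~\ref{thm:grow} gives no rate, and it does not cover the constrained local oracle of \cite{rq}. With positive momentum, Theorem~\ref{thm:div} does not cover radii that repeatedly grow faster than \eqref{eq:radii} allows.

\begin{thebibliography}{99}

\bibitem{amir} D.~Amir, \emph{Characterizations of Inner Product Spaces}, Birkh\"auser, 1986.

\bibitem{artin} E.~Artin, \emph{Geometric Algebra}, Interscience, 1957.

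\bibitem{benaim} M.~Bena\"im, J.~Hofbauer, and S.~Sorin, Stochastic approximations and differential inclusions, \emph{SIAM J. Control Optim.}, 44 (2005), pp.~328--348.

\bibitem{bernstein} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, and A.~Anandkumar, signSGD: Compressed optimisation for non-convex problems, in \emph{ICML}, 2018.

\bibitem{chen} L.~Chen, B.~Liu, K.~Liang, and Q.~Liu, Lion secretly solves constrained optimization: As Lyapunov predicts, in \emph{ICLR}, 2024.

\bibitem{grimmer} B.~Grimmer, Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity, \emph{SIAM J. Optim.}, 29 (2019), pp.~1350--1365.

\bibitem{jordan} K.~Jordan et al., Muon: An optimizer for hidden layers in neural networks, online article, 2024.

\bibitem{karimireddy} S.~P.~Karimireddy, Q.~Rebjock, S.~U.~Stich, and M.~Jaggi, Error feedback fixes SignSGD and other gradient compression schemes, in \emph{ICML}, 2019.

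\bibitem{lai} Lai et al., 2026, as cited in Section~2 of \cite{rq}.

\bibitem{maddison} C.~J.~Maddison, D.~Paulin, Y.~W.~Teh, B.~O'Donoghue, and A.~Doucet, Hamiltonian descent methods, arXiv:1809.05042, 2018.

\bibitem{martini} H.~Martini and K.~J.~Swanepoel, Antinorms and Radon curves, \emph{Aequationes Math.}, 72 (2006), pp.~110--138.

\bibitem{ohta} S.~Ohta and K.-T.~Sturm, Non-contraction of heat flow on Minkowski spaces, \emph{Arch. Ration. Mech. Anal.}, 204 (2012), pp.~917--944.

\bibitem{parshakova} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, and R.~M.~Gower, Muon does not converge on convex Lipschitz functions, arXiv:2605.08980, 2026.

\bibitem{reddi} S.~J.~Reddi, S.~Kale, and S.~Kumar, On the convergence of Adam and beyond, in \emph{ICLR}, 2018.

\bibitem{rq} P.~Richt\'arik and X.~Qian, Broximal gradient descent in general norms: Convergence without Fej\'er monotonicity, arXiv:2611.24645, 2026.

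\bibitem{rock} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{xiao} N.~Xiao, X.~Hu, and K.-C.~Toh, Convergence guarantees for stochastic subgradient methods in nonsmooth nonconvex optimization, arXiv:2307.10053, 2023.

\end{thebibliography}

\end{document}
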